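\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dist}{\underline{d}}
\DeclareMathOperator{\vol}{vol}

\title{\uppercase{Exact Exploration Thresholds and Convergence Rates for UP-EGO}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate models make it possible to minimize an expensive function with few evaluations. The UP-EGO algorithm of Ben Salem, Roustant, Gamboa and Tomaso works with any such model. It maximizes an expected improvement computed from the leave-one-out sub-models, plus $\delta$ times the distance to the design. For bounded, equicontinuous, interpolating models, its points are known to approach the minimizer. That result gives no rate.

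In this paper, we weaken these assumptions, let $\delta=\delta_n$ decrease, and find exactly how much exploration is needed. In dimension $p$, the algorithm converges for all regular models of smoothness $\nu$ if and only if $\sup_n n^{\nu/p}\delta_n=\infty$. It converges for all fixed-kernel kriging models of that smoothness, on their native spaces, if and only if $\sum_n n^{2\nu/p}\delta_n^2=\infty$. For $\delta_n=\delta n^{-a}$, including $a=0$, we determine the worst-case fill distance and simple regret up to constant factors. For $\nu\ge1$, the choice $a=(\nu-1)/p$ attains the minimax regret $n^{-\nu/p}$ without any probabilistic model.
\end{abstract}

\textbf{keywords} Surrogate models, Cross-validation, Global optimization, Minimax rates

\section{Introduction}

When a function $s$ of $p$ variables is costly to evaluate, one often minimizes it with the help of a cheap approximation $\hat s$, refitted after each evaluation. The sampling criterion must then divide the budget between the regions where $\hat s$ is low and those that are still unvisited. With too little exploration the minimum may be missed, and with too much it is approached slowly.

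This trade-off is best understood for Gaussian process models and the EGO algorithm of Jones et al. \cite{JSW}. Vazquez and Bect \cite{VB} give conditions under which EGO generates a dense sequence. Bull \cite{Bull} shows that the minimax simple regret on a ball of the Mat\'ern space of smoothness $\nu$ has order $n^{-\nu/p}$. Recently, Vazquez and Petit \cite{VP} proved that EGO with a fixed prior attains this rate, and Wang et al. \cite{WZWN} obtained it for a capped form of Thompson sampling. These analyses rely on the kriging variance. Another approach reserves some evaluations for a separate space-filling rule \cite{Bull,KS,KHL}.

Less is known for general surrogate models. Ben Salem et al. \cite{UP} replace the Gaussian predictive law by the Universal Prediction (UP) distribution, a weighted empirical law of the leave-one-out predictions. Their main theorem states that the minimizer is adherent to the sequence generated by the resulting algorithm, UP-EGO. It assumes a bounded, equicontinuous, interpolating model and a constant exploration parameter. Chen and Lam \cite{CL} later gave axioms under which a wide family of criteria generate dense sequences. These axioms keep the criterion away from zero at unexplored points, which may fail when exploration fades. Neither result provides a rate.

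In this paper, we replace the theorem of \cite{UP} by a necessary and sufficient condition on the exploration parameters, and by matching upper and lower bounds on the speed of convergence. The model need not interpolate or be continuous. Its parameters may be re-estimated in every sub-model, and the weights of the UP distribution may be arbitrary. We also show that kriging with a fixed kernel needs less exploration, by a factor of about $\sqrt n$.

Section \ref{sec:back} recalls the algorithm, and Section \ref{sec:reg} introduces our assumptions. The results are stated in Section \ref{sec:conv}, and Section \ref{sec:concl} gives their limits. The proofs are gathered in Section \ref{sec:proofs}.

\section{Background and notations}\label{sec:back}

\subsection{General notation}

Let $\X$ be a compact subset of $\mathbb R^p$, scaled so that $\X\subset[0,1]^p$, and let $s:\X\to\mathbb R$ attain its minimum at $x^\star$. A design $A$ is a finite list of points of $\X$. We write $\dist_A(x)$ for the Euclidean distance from $x$ to $A$, and $\hat s_A$ for the model fitted to the values of $s$ on $A$.

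Given a sequence $(x_n)$, let $X_n=(x_1,\dots,x_n)$, and let $X_{n,-i}$ be this list without its $i$th entry. The master model is $\hat s_n=\hat s_{X_n}$ and the sub-models are $\hat s_{n,-i}=\hat s_{X_{n,-i}}$. We set
\[
y_n^\star=\min_{j\le n}s(x_j),\qquad r_n=y_n^\star-s(x^\star),\qquad h_n=\max_{x\in\X}\dist_{X_n}(x).
\]
Thus $r_n$ is the simple regret and $h_n$ is the fill distance. If $\X=[0,1]^p$, comparing volumes gives $h_n\ge c_pn^{-1/p}$ for every design.

All cubes have edges parallel to the axes, and $\ell(Q)$ is the side of the cube $Q$. The space of polynomials of degree at most $k$ is $\mathcal P_k$.

\subsection{UP-EGO algorithm}

The UP distribution at $x$ puts a mass $w_{i,n}(x)\ge0$ on $\hat s_{n,-i}(x)$, with $\sum_{i\le n}w_{i,n}(x)=1$. The \emph{smoothed weights} of \cite{UP} are, for a fixed $\rho>0$,
\[
w_{i,n}(x)=\frac{\phi(|x-x_i|)}{\sum_{j\le n}\phi(|x-x_j|)},\qquad \phi(t)=1-e^{-t^2/\rho^2}.
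\]
The empirical expected improvement and the sampling criterion are
\[
EEI_n(x)=\sum_{i=1}^n w_{i,n}(x)\big(y_n^\star-\hat s_{n,-i}(x)\big)_+,\qquad
\kappa_n(x)=EEI_n(x)+\delta_n\dist_{X_n}(x).
\]
A \emph{run} starts with $n_0\ge2$ distinct points and satisfies $x_{n+1}\in\arg\max_\X\kappa_n$ for all $n\ge n_0$. Ties are broken arbitrarily. Unless stated otherwise, $(\delta_n)_{n\ge1}$ is positive and nonincreasing. The algorithm of \cite{UP} is the case $\delta_n=\delta$.

\section{Regular surrogate models}\label{sec:reg}

\subsection{Overview}

We measure smoothness by local polynomial approximation. Fix an integer $k\ge0$ and a nondecreasing function $\Omega:(0,\infty)\to(0,\infty)$ with $\Omega(2t)\le C_\Omega\Omega(t)$. Put $\omega_n=\Omega(n^{-1/p})$.

\begin{definition}
The class $\F$ consists of the functions $g:\X\to\mathbb R$ such that $|g|\le\Omega(1)$ and such that, for every closed cube $Q\subset[0,1]^p$, some $P\in\mathcal P_k$ satisfies $|g-P|\le\Omega(\ell(Q))$ on $Q\cap\X$.
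\end{definition}

The \emph{H\"older setting} of smoothness $\nu>0$ is the case $\X=[0,1]^p$, $\Omega(t)=Lt^\nu$, $k=\lfloor\nu\rfloor$. The elements of $\F$ are then continuous, and $\F$ contains a ball of $C^\nu$ by Taylor's formula.

\begin{definition}
A model $\hat s$ is regular for $s$ if, for every design $A$ of $m\ge2$ points and every $x\in\X$, there is $g\in\F$ with $|g|\le\omega_m$ on $A$ and $|s(x)-\hat s_A(x)|\le|g(x)|$.
\end{definition}

Usually one takes $g=s-\hat s_A$. The condition then says that the error is smooth and is small on the training points.

Now let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\HH$. Simple kriging returns the interpolant of least norm $\|f\|=\|f\|_\HH$. Kriging with a constant trend returns the interpolant in $\HH+\mathbb R$ of least seminorm $\|f\|=\min_c\|f-c\|_\HH$. In both cases, orthogonality gives
\begin{equation}\label{eq:pyth}
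\|\hat s_{A'}-\hat s_A\|^2=\|\hat s_{A'}\|^2-\|\hat s_A\|^2\qquad(A\subset A'),
\end{equation}
and the same identity holds with $s$ in place of $\hat s_{A'}$.

We work under one of two assumptions. Each comes with an exponent $q$, and $1/\infty=0$.
\begin{itemize}
\item[(R)] The model is regular for $s$, and the weights are arbitrary. We set $q=\infty$.
\item[(K)] The model is kriging of either kind with a fixed kernel, the unit ball of $\HH$ lies in $\F$, $\|s\|\le1$, and the weights are the smoothed ones. We set $q=2$.
\end{itemize}
Multiplying $K$ by a constant does not change the predictions. Hence (K) covers every $s\in\HH$, after multiplying $\Omega$ by a constant.

\subsection{Illustrative examples}\label{sec:ex}

\paragraph{The models of \cite{UP}.} They interpolate, and the functions $\hat s_A$ are equicontinuous. Two-point designs show that $s$ is continuous, so the boundedness assumption of \cite{UP} applies. The errors $s-\hat s_A$ are thus uniformly bounded and equicontinuous on a compact set. They share a concave modulus of continuity $\varpi$, and they vanish on $A$. So (R) holds with $k=0$ and $\Omega(t)=\varpi(\sqrt p\,t)$, and $\omega_n\to0$.

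\paragraph{Mat\'ern kriging.} Here $\HH$ is the restriction of $H^{\nu+p/2}(\mathbb R^p)$. Split an element $f$ at frequency $1/t$, and take $k=\lfloor\nu\rfloor$. By the Cauchy--Schwarz inequality, the high part is at most $Ct^\nu\|f\|_\HH$, and the derivatives of order $k+1$ of the low part are at most $Ct^{\nu-k-1}\|f\|_\HH$. So, for $s\in\HH$ and smoothed weights, (K) holds with $\Omega(t)=Lt^\nu$ and $L$ large.

If each sub-model estimates its own length scales in a compact subset of $(0,\infty)^p$, the norms are uniformly equivalent and (R) holds. It also holds for simple kriging with a nugget $\sigma_m^2=O(m^{-2\nu/p})$, because $\sum_{x\in A}(s-\hat s_A)^2(x)+\sigma_m^2\|\hat s_A\|^2\le\sigma_m^2\|s\|^2$.

\paragraph{Other models.} If $s$ has a concave modulus $\varpi$, the discontinuous nearest-neighbor predictor is regular: take $g=\varpi\circ\dist_A$. A convex aggregation of models that are regular for the same $\F$ is regular, even if its coefficients depend on $x$ and on the data. Indeed, its error at $x$ is at most the largest error of its members.

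\section{UP-EGO convergence}\label{sec:conv}

\subsection{Overview}

The algorithm can neglect a region only while the sub-models keep promising an improvement elsewhere. Two lemmas limit how often such a promise can be wrong. The first makes no assumption on the position of the points.

\begin{lemma}\label{lem:count}
There is $C_1=C_1(p,k,C_\Omega)\ge1$ with the following property. Let $0<t\le1$, $z_1,\dots,z_m\in\X$ and $g_1,\dots,g_m\in\F$. If $|g_j(z_i)|\le\Omega(t)$ for all $i<j$ and $|g_j(z_j)|>C_1\Omega(t)$ for all $j$, then $m\le C_1t^{-p}$.
\end{lemma}

The number $m$ is a variant of the eluder dimension of Russo and Van Roy \cite{RV}, which Grant and Leslie \cite{GL} study for smooth functions of one variable. Vazquez and Petit \cite{VP} count large kriging variances in a similar way, using the geometry of $\HH$. Lemma \ref{lem:count} needs no Hilbert structure and loses no logarithm. Its proof uses local polynomials and excluded subcubes, as does the analysis of GP-UCB by Liu \cite{Liu}.

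\begin{lemma}\label{lem:bessel}
Assume (K). Put $W_{i,n}=\sup_{x\in\X}w_{i,n}(x)$ and
\[
B_n^2=\sum_{i=1}^nW_{i,n}\,\|\hat s_{n+2,-i}-\hat s_{n,-i}\|^2 .
\]
Then $\sum_{n\ge n_0}B_n^2\le 19+16p/\rho^2$.
\end{lemma}

For the master model alone, such a bound is Bessel's inequality. Wenzel et al. \cite{WSH} use it to gain a factor $n^{-1/2}$ in greedy kernel interpolation. Lemma \ref{lem:bessel} extends it to the growing family of sub-models. One step is a bound on a total sensitivity, in the sense of Langberg and Schulman \cite{LS}.

\subsection{Exploration threshold}

\begin{theorem}\label{th:main}
Consider either assumption (R) or assumption (K), with its exponent $q$.
\begin{itemize}
\item[(i)] If $(\delta_n/\omega_n)_{n\ge1}\notin\ell^q$, then every run is dense in $\X$. In particular, every minimizer of $s$ is adherent to it.
\item[(ii)] In the H\"older setting with smoothed weights, suppose that $(\delta_n/\omega_n)_{n\ge1}\in\ell^q$. Then, for every initial design, there are a continuous $s$, a model satisfying the assumption, and a run with $\inf_nr_n>0$. No minimizer is adherent to this run.
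\end{itemize}
\end{theorem}

In the H\"older setting, the exact conditions for convergence are therefore
\[
\sup_n n^{\nu/p}\delta_n=\infty\quad\text{under (R)},\qquad
\sum_n n^{2\nu/p}\delta_n^2=\infty\quad\text{under (K)}.
\]
By Section \ref{sec:ex}, part (i) with $\delta_n=\delta$ contains the theorem of \cite[Section 5.3]{UP} for the Euclidean distance.

\subsection{Convergence rates}

\begin{theorem}\label{th:fill}
Under (R) or (K), every run satisfies, for all $N>n_0$,
\[
h_{2N}\le \frac{C}{\delta_{2N}}\big(\delta_NN^{-1/p}+N^{-1/q}\omega_N\big).
\]
The constant depends only on $p$, $k$, $C_\Omega$ and, under (K), on $\rho$.
\end{theorem}

For the original algorithm this reads $h_n=O(n^{-1/p}+n^{-1/q}\omega_n)$. In particular, since $\Omega$ may be constant, kriging with \emph{any} bounded kernel and $s\in\HH$ gives $h_n=O(n^{-1/p}+n^{-1/2})$. On the cube, this is the best possible order when $p\ge2$.

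In the H\"older setting with smoothed weights, let $H_n$ and $R_n$ be the suprema of $h_n$ and $r_n$. They are taken over all objectives and models satisfying the chosen assumption, all initial designs of size $n_0$, and all runs. Put
\[
\tau=\nu/p+1/q.
\]

\begin{theorem}\label{th:rates}
Let $\delta_n=\delta n^{-a}$ with $0\le a<\tau$, and put $\alpha=\min(1/p,\tau-a)$. Then, up to factors independent of $n$,
\[
H_n\asymp n^{-\alpha},\qquad R_n\asymp n^{-\min(\nu\alpha,\;a+1/p)} .
\]
Under (K) with $a=\tau$, we have $H_n\asymp(\log n)^{-1/2}$ and $R_n\asymp(\log n)^{-\nu/2}$. Under (R), the upper bounds hold for arbitrary weights.
\end{theorem}

When $\nu$ is unknown, one can alternate between two values of the exploration parameter. Such cycles are a familiar device \cite{RS,KS}.

\begin{proposition}\label{prop:alt}
Let $\delta_n=\delta>0$ for even $n$ and $\delta_n=0$ for odd $n$. In the H\"older setting, under (R) or (K), every run satisfies $r_n=O(n^{-\nu/p})$ whenever $\tau\ge1/p$.
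\end{proposition}

\subsection{Discussion}

Any $n$ points miss a cube of side $cn^{-1/p}$, in which a well of depth $cn^{-\nu/p}$ can be hidden. So no algorithm has a worst-case regret of smaller order than $n^{-\nu/p}$ on $\F$, or on a Mat\'ern ball \cite{Bull}. Theorem \ref{th:rates} compares UP-EGO with this bound.
\begin{itemize}
\item With a constant $\delta$, the worst-case regret under (R) has exact order $n^{-\min(\nu^2,1)/p}$. It is minimax only for $\nu=1$.
\item Under (R), the minimax order is attained if and only if $a=(\nu-1)/p$.
\item Under (K), it is attained if and only if $(\nu-1)/p\le a\le(\nu-1)/p+1/2$. For a fixed Mat\'ern $5/2$ kernel, $\delta_n=\delta/\sqrt n$ is thus minimax in every dimension $p\ge3$.
\end{itemize}
The rate that \cite{VP} obtains for EGO with a fixed prior is therefore available from cross-validation, without a kriging variance. For $\nu\ge1$, it extends to H\"older objectives with regular models, to re-estimated length scales and to aggregated models.

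\section{Conclusion}\label{sec:concl}

We have characterized the nonincreasing exploration schedules that guarantee the convergence of UP-EGO, and found its worst-case rates for polynomial schedules. The negative results are worst cases over the models, or the kernels, of a given smoothness. A particular kernel may need less exploration, and we do not determine the threshold of the Mat\'ern kernel itself. As in \cite{UP}, the criterion is maximized exactly. We also leave open the behavior of kriging for objectives outside its native space.

\section{Proofs}\label{sec:proofs}

The positive constants $c$ and $C$ may change from line to line. We use the following fact twice.
\begin{itemize}
\item[(P)] There is an integer $b=b(p,k)\ge2$ such that, if a cube $Q$ is cut into $b^p$ equal cubes, every $P\in\mathcal P_k$ satisfies $|P|\ge\frac12\sup_Q|P|$ on at least two of them.
\end{itemize}
Indeed, equivalence of norms and scaling give $|\nabla P|\le C\ell(Q)^{-1}\sup_Q|P|$ on $Q$. For $b$ large, take a small cube whose closure contains a maximum point of $|P|$, and one of its neighbors.

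\subsection{The two lemmas}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $D=\dim\mathcal P_k$. Round $t$ up to a number $b^{-J}$, with $J\ge0$ an integer. By the doubling property of $\Omega$, it suffices to prove $m\le Ct^{-p}$ when $t=b^{-J}$ and $|g_j(z_j)|>(4D+1)\eta$, where $\eta=\Omega(t)$.

Consider the nested partitions of $[0,1]^p$ into $b$-adic cubes, called cells. A cell of side $b^ut$ has height $u$, for $0\le u\le J$, and the cells of height $0$ are the leaves. Assign $j$ to the cell $R$ of least height such that
\[
z_j\in R\qquad\text{and}\qquad \sup_{R\cap\X}|g_j|\le5\,\Omega(\ell(R)).
\]
Such a cell exists, since the unit cube qualifies. Fix a cell $R$ of height $u$, and let $I$ be the set of indices assigned to it.

\emph{Step 1: a leaf contains $z_j$ for at most $C(u+1)$ indices $j\in I$.}
Fix a leaf $Q\subset R$ and renumber these indices $1,\dots,m'$, keeping their order. Let $V$ be the space of restrictions of $\mathcal P_k$ to $Q\cap\X$, with the supremum norm. Choose $P_j\in V$ within $\eta$ of $g_j$. With $M=6\Omega(\ell(R))$, define the symmetric convex sets
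\[
\Gamma_j=\{P\in V:\ \|P\|_\infty\le M,\ |P(z_i)|\le2\eta\text{ for all }i<j\},\qquad 1\le j\le m'+1.
\]
Then $P_j\in\Gamma_j$ and $|P_j(z_j)|>4D\eta$. The three sets
\[
\frac{D}{D+1}\Gamma_{j+1}+\frac{\sigma}{D+1}P_j,\qquad\sigma\in\{-1,0,1\},
\]
lie in $\Gamma_j$, and evaluation at $z_j$ shows that they are disjoint. Hence
\[
\vol\Gamma_j\ge3(1+1/D)^{-D}\vol\Gamma_{j+1}\ge(3/e)\vol\Gamma_{j+1}.
\]
Since $\Gamma_{m'+1}$ contains the ball of radius $2\eta$, we get $(3/e)^{m'}\le(M/2\eta)^D$. Doubling gives $\log(M/2\eta)\le C(u+1)$, and the step follows.

\emph{Step 2: every cell $Q\subsetneq R$ of positive height has a child containing no $z_j$ with $j\in I$.}
We may assume that $Q$ contains such a point. Let $j\in I$ be the last index with $z_j\in Q$, and let $P$ approximate $g_j$ within $\Omega(\ell(Q))$ on $Q\cap\X$. The minimality of $R$ gives $\sup_Q|P|>4\Omega(\ell(Q))$. By (P), on two children of $Q$ we have $|g_j|>\Omega(\ell(Q))\ge\eta$ at every point of $\X$. These children contain no $z_i$ with $i<j$, and at most one of them contains $z_j$.

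\emph{Step 3: summation.}
By Step 2, the points indexed by $I$ occupy at most $b^{pu}(1-b^{-p})^{u-1}$ leaves. There are $t^{-p}b^{-pu}$ cells of height $u$. Therefore
\[
m\le Ct^{-p}\sum_{u\ge0}(u+1)(1-b^{-p})^{u-1}\le Ct^{-p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bessel}]
For $t\le\sqrt p$ we have $t^2/(\rho^2+p)\le\phi(t)\le t^2/\rho^2$. Let $\bar x$ be the mean of $X_n$ and $V=\sum_{j\le n}|x_j-\bar x|^2>0$. Then
\[
w_{i,n}(x)\le\Big(1+\frac p{\rho^2}\Big)\frac{2|x-\bar x|^2+2|x_i-\bar x|^2}{n|x-\bar x|^2+V}
\le2\Big(1+\frac p{\rho^2}\Big)\Big(\frac1n+\frac{|x_i-\bar x|^2}{V}\Big).
\]
Thus $\sum_{i\le n}W_{i,n}\le W:=4(1+p/\rho^2)$. Moreover $W_{i,n}\le1$, and $W_{i,n}$ is nonincreasing in $n$ because the denominator of $w_{i,n}(x)$ is nondecreasing.

Put $v_n=\|\hat s_n\|^2$ and $e_{i,n}=v_n-\|\hat s_{n,-i}\|^2$. By \eqref{eq:pyth}, both lie in $[0,1]$, the sequence $(v_n)$ is nondecreasing, and
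\[
\|\hat s_{n+2,-i}-\hat s_{n,-i}\|^2=(v_{n+2}-v_n)+(e_{i,n}-e_{i,n+2}).
\]
Consider a partial sum $\sum_{n=n_0}^MB_n^2$. The first bracket contributes at most $2W$. For the second, fix $i\le M$ and put $m=\max(i,n_0)$. Then
\[
\sum_{n=m}^MW_{i,n}(e_{i,n}-e_{i,n+2})
\le\sum_{n=m}^M(W_{i,n}e_{i,n}-W_{i,n+2}e_{i,n+2})
\le W_{i,m}(e_{i,m}+e_{i,m+1}).
\]
The indices $i\le n_0$ contribute at most $2W$ in total. For $i>n_0$, the inclusion $X_{i-1}\subset X_{n,-i}$ gives $e_{i,n}\le v_n-v_{i-1}$. These indices contribute at most $\sum_i[(v_i-v_{i-1})+(v_{i+1}-v_{i-1})]\le3$. The partial sum is therefore at most $4W+3$.
\end{proof}

\subsection{Upper bounds}

Let $\pi_n(x)$ be the supremum of $|g(x)|$ over the $g\in\F$ that satisfy $|g(x_j)|\le\omega_{n-1}$ for all $j\le n$ but at most one. Put
\[
E_n(x)=\sum_{i\le n}w_{i,n}(x)\,|s(x)-\hat s_{n,-i}(x)|,\qquad d_n=\dist_{X_n}(x_{n+1}),
\]
and $I_n=y_n^\star-y_{n+1}^\star=(y_n^\star-s(x_{n+1}))_+$. The definition of the criterion gives
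\begin{equation}\label{eq:basic}
\big|EEI_n(x)-(y_n^\star-s(x))_+\big|\le E_n(x),\qquad \delta_nh_n\le\max\kappa_n .
\end{equation}

Let $n>n_0$. Under (R) we have $E_n\le\pi_n$. Under (K), suppose that $\|g\|\le1$ and that $g$ vanishes on $X_{n,-i}$. Then $g=f+c$ with $f\in\F$, and $|c|\le\Omega(1)$ because $g$ has a zero. So $g/2\in\F$. By homogeneity, $|g|\le2\|g\|\pi_n$ for every $g$ of finite (semi)norm that vanishes on $X_{n,-i}$. Apply this to $s-\hat s_{n,-i}$ and to $\hat s_{n+2,-i}-\hat s_{n,-i}$, which agree at $x_{n+1}$ and $x_{n+2}$. With Jensen's inequality, we obtain under (K)
\begin{equation}\label{eq:EK}
E_n\le2\pi_n,\qquad E_n(x_{n+v})\le2B_n\pi_n(x_{n+v})\quad(v=1,2).
\end{equation}
Set $\gamma_N=1$ under (R), and $\gamma_N=(\sum_{n=N}^{2N}B_n^2)^{1/2}$ under (K). In both cases $(\gamma_N)$ is bounded and $(\gamma_{2^j})_j\in\ell^q$, by Lemma \ref{lem:bessel}.

\begin{lemma}\label{lem:key}
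Let $(\delta_n)$ be any nonnegative sequence. For every $N>n_0$ there is an even $m\in(N,2N]$ such that
\[
\max\kappa_m\le C\Big(\gamma_NN^{-1/q}\omega_N+N^{-1/p}\max_{N\le n\le2N}\delta_n\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two consecutive iterations.}
We use the fact that $x_{n+1}$ was preferred to $x_{n+2}$ at step $n$. (A comparison with later queries also appears in \cite{Liu}.) If $I_{n+1}>0$, then $y_n^\star-s(x_{n+2})=I_n+I_{n+1}$, and \eqref{eq:basic} gives
\[
I_n+I_{n+1}-E_n(x_{n+2})\le\kappa_n(x_{n+2})\le\kappa_n(x_{n+1})\le I_n+E_n(x_{n+1})+\delta_nd_n .
\]
So $I_{n+1}\le E_n(x_{n+1})+E_n(x_{n+2})+\delta_nd_n$, and this is also true if $I_{n+1}=0$. Using \eqref{eq:basic} at step $n+1$, we get
\begin{equation}\label{eq:two}
\max\kappa_{n+1}\le E_n(x_{n+1})+E_n(x_{n+2})+E_{n+1}(x_{n+2})+\delta_nd_n+\delta_{n+1}d_{n+1}.
\end{equation}

\emph{Step 2: most indices are good.}
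We claim that, for $C$ large, each of the inequalities
\begin{equation}\label{eq:good}
\pi_n(x_{n+1})\le C\omega_N,\quad \pi_n(x_{n+2})\le C\omega_N,\quad d_n\le CN^{-1/p},\quad B_n\le4\gamma_NN^{-1/2}
\end{equation}
fails for at most $N/16$ indices $n\in[N,2N]$. The last one is needed only under (K), where the claim is Markov's inequality.

For the third, we may assume $N\ge16$, since $d_n\le\sqrt p$. Cut $[0,1]^p$ into $M^p$ equal cubes, with $M=\lfloor(N/16)^{1/p}\rfloor$. Each contains $x_{n+1}$ for at most one $n$ with $d_n>\sqrt p/M$.

For the first two, fix $v\in\{1,2\}$ and put $t=(64C_1/N)^{1/p}$. Then $\omega_{N-1}\le\Omega(t)\le C\omega_N$. Let $\mathcal T$ be the set of $n\in[N,2N]$ with $\pi_n(x_{n+v})>C_1\Omega(t)$. If $t>1$, it is empty. Otherwise, for each $n\in\mathcal T$ choose $g_n\in\F$ and $i(n)\le n$ with
\[
|g_n(x_{n+v})|>C_1\Omega(t),\qquad |g_n(x_j)|\le\Omega(t)\quad(j\le n,\ j\ne i(n)).
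\]
Join $n\in\mathcal T$ to $i(n)-v$ whenever the latter is in $\mathcal T$. Each vertex has at most one smaller neighbor, so this graph has a proper coloring with two colors. Split $\mathcal T$ into four classes by color and parity. If $n'<n$ are in the same class, then $n'+v\le n$ and $n'+v\ne i(n)$. Lemma \ref{lem:count} thus applies to the points $x_{n+v}$ and the functions $g_n$ of each class. It gives $|\mathcal T|\le4C_1t^{-p}=N/16$.

\emph{Step 3: conclusion.}
At most $N/4$ indices violate \eqref{eq:good}. The interval $[N,2N]$ contains at least $\lfloor N/2\rfloor>N/4$ disjoint pairs $\{n,n+1\}$ with $n$ odd. In one of them both indices satisfy \eqref{eq:good}. Take $m=n+1$ in \eqref{eq:two}, and use $E_n\le\pi_n$ under (R), or \eqref{eq:EK} under (K).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fill} and Theorem \ref{th:main}(i)]
With $m$ from Lemma \ref{lem:key}, monotonicity and \eqref{eq:basic} give
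\begin{equation}\label{eq:fill}
\delta_{2N}h_{2N}\le\delta_mh_m\le C\big(\gamma_NN^{-1/q}\omega_N+\delta_NN^{-1/p}\big).
\end{equation}
This proves Theorem \ref{th:fill}.

Suppose that a run is not dense, so that $h_n\ge h>0$ for all $n$. Put $u_j=2^{j/q}\delta_{2^j}/\omega_{2^j}$. By \eqref{eq:fill} and doubling, $hu_{j+1}\le C(\gamma_{2^j}+2^{-j/p}u_j)$. Hence $u_{j+1}\le(C/h)\gamma_{2^j}+u_j/2$ for large $j$. Iterating this inequality shows that $(u_j)\in\ell^q$. For $2^j\le n<2^{j+1}$ we have $\delta_n/\omega_n\le C2^{-j/q}u_j$. Therefore $(\delta_n/\omega_n)\in\ell^q$.
\end{proof}

For the regret we need a sampling inequality of a classical kind \cite{Wend}, with one point removed.

\begin{lemma}\label{lem:samp}
In the H\"older setting, $\sup_\X E_n\le Ch_n^\nu$ for $n>n_0$.
\end{lemma}

\begin{proof}
It suffices to bound $\pi_n$. Let $t=\Lambda h_n$, where the constant $\Lambda>2b$ is large enough to ensure $t\ge(n-1)^{-1/p}$. If $t>1$, then $\pi_n\le\Omega(t)$. Otherwise, take a closed cube $Q\subset\X$ of side $t$ containing $x$. Each of its $b^p$ subcubes has a design point in its interior. Let $g$ be admissible in the definition of $\pi_n$, and let $P$ be within $\Omega(t)$ of $g$ on $Q$. One of the two subcubes given by (P) contains a design point at which $|g|\le\Omega(t)$. Hence $\sup_Q|P|\le4\Omega(t)$ and $|g(x)|\le5\Omega(t)$.
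\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:rates}]
Let $n\ge2N$ and take $m$ from Lemma \ref{lem:key}. By \eqref{eq:fill}, \eqref{eq:basic} and Lemma \ref{lem:samp},
\begin{align*}
h_n&\le h_m\le C(\gamma_NN^{a-\tau}+N^{-1/p}),\\
r_n&\le r_m\le\max\kappa_m+E_m(x^\star)\le C(N^{-\tau}+N^{-a-1/p}+h_m^\nu).
\end{align*}
If $a<\tau$, take $N=\lfloor n/2\rfloor$ and note that $\tau\ge\nu\alpha$. Under (K) with $a=\tau$, Lemma \ref{lem:bessel} provides, for large $n$, a power of two $N\in[\sqrt n,n/2]$ with $\gamma_N^2\le C/\log n$. We take this $N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alt}]
The index $m$ of Lemma \ref{lem:key} is even, so $\delta h_m\le C(N^{-\tau}+N^{-1/p})\le CN^{-1/p}$. At the odd step $j=m+1$ we have $\kappa_j=EEI_j$. By \eqref{eq:basic},
\[
r_j-E_j(x^\star)\le\kappa_j(x^\star)\le\kappa_j(x_{j+1})\le I_j+E_j(x_{j+1}).
\]
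Lemma \ref{lem:samp} now gives $r_{2N+2}\le r_{j+1}=r_j-I_j\le Ch_m^\nu\le CN^{-\nu/p}$.
\end{proof}

\subsection{Lower bounds}

We now work in the H\"older setting with smoothed weights. We build models that keep predicting small wells in one cube $U$, while a true well is hidden in another cube $U'$. Hiding a well is a standard argument (see \cite{Bull}). The main work is to obtain the false predictions from the sub-models of a single kernel.

\begin{lemma}\label{lem:trap}
Fix an initial design and one of the assumptions (R), (K). Let $n_0<N\le\infty$, and suppose that $T=\|(n^{\nu/p}\delta_n)_{n\le N}\|_{\ell^q}$ is finite. There are a continuous $s$, a model satisfying the assumption, and a run such that, for all finite $n\le N$,
\[
h_n\ge c\zeta,\qquad r_n\ge c\zeta^\nu,\qquad\text{where }\zeta=\max\{N^{-1/p},\min(1,1/T)\}.
\]
The constant $c$ does not depend on $N$.
\end{lemma}

\begin{proof}
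\emph{Step 1: cubes and bumps.}
Choose disjoint open cubes $U,U'\subset\X$ of side $\ell_0$, at distance at least $c_0>0$ from the initial design. Shrink them so that
\begin{equation}\label{eq:small}
4p\ell_0^2/\rho^2\le\phi(c_0).
\end{equation}
Let $l(n)$ be the least integer $l$ with $2^{lp}\ge n$, and $l(\infty)=\infty$. Let $\mathcal D$ be the family of open dyadic subcubes of $U$ of levels $0\le l\le l(N)$. Level $l$ has $2^{lp}$ cubes, of side $\ell_l=2^{-l}\ell_0$. For $n_0\le n<N$, fewer than $n$ points of $X_n$ lie in $U$, so some cube of level $l(n)$ misses $X_n$.

Fix a smooth $\psi:\mathbb R^p\to[0,1]$ that is positive exactly on $(0,1)^p$ and equals $1$ at its center. Let $\psi_Q$ be its rescaled copy on an open cube $Q$. There is $\mu=\mu(p,\nu,L)>0$ such that $\frac12\F$ contains all the functions
\begin{equation}\label{eq:bumps}
\xi+\sum_{Q\in\mathcal D\cup\{Q_*\}}c_Q\psi_Q,\qquad |\xi|\le\mu,\quad|c_Q|\le2\mu\,\ell(Q)^\nu,
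\end{equation}
where $Q_*$ is any open cube in $U'$. Indeed, the part of level $l$ is bounded by $2\mu\ell_l^\nu$, and its derivatives of order $k+1$ by $C\mu\ell_l^{\nu-k-1}$. On a cube of side $u$, replace this part by a Taylor polynomial if $\ell_l\ge u$, and by zero otherwise. Since $0<\nu<k+1$, the errors sum to at most $C\mu u^\nu$. The bump on $Q_*$ is treated in the same way.

\emph{Step 2: depths of the wells.}
Let $t=c_1/T$, with $c_1$ to be chosen. For $l\le l(N)$, put
\[
m_l=\lceil2^{(l-1)p}\rceil,\qquad\varepsilon_l=2t\delta_{m_l},\qquad\lambda_l=\varepsilon_l\ell_l^{-\nu},\qquad\beta_l=\sup_{l\le l'\le l(N)}\lambda_{l'} .
\]
For a cube $Q$ of level $l$, we also write $\varepsilon_Q$ and $\beta_Q$. If $l\le l(n)$, then $m_l\le n$ and so $\varepsilon_l\ge2t\delta_n$. Moreover $\lambda_l\le Ct\,m_l^{\nu/p}\delta_{m_l}\le CtT$. When $q=2$, monotonicity of $(\delta_n)$ also gives
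\[
\sum_l2^{lp}\beta_l^2\le2\sum_l2^{lp}\lambda_l^2\le Ct^2\sum_l\ \sum_{m_l/2<n\le m_l}n^{2\nu/p}\delta_n^2\le Ct^2T^2 .
\]
We choose $c_1$ so that $\beta_0\le\mu$ and, when $q=2$, $\sum_{Q\in\mathcal D}\beta_Q^2\le\mu^2$.

\emph{Step 3: the empty cube.}
In Steps 4 and 5 we build a run in which all observations up to time $N$ equal $\mu$ and, for $n_0\le n<N$,
\begin{equation}\label{eq:lure}
EEI_n=0\ \text{ outside }U,\qquad\max EEI_n\ge t\delta_n .
\end{equation}
For such a run, $x_{n+1}\in U'$ implies $\delta_nd_n=\max\kappa_n\ge t\delta_n$. The points of $X_N$ in $U'$ are therefore $t$-separated. If $N$ is finite, there are also fewer than $N$ of them. So some open cube $Q_*\subset U'$ with $\ell(Q_*)\ge c\zeta$ misses $X_N$. Put $f_*=\mu\,\ell(Q_*)^\nu\psi_{Q_*}$. The objective will equal $\mu-f_*$ on $U'$, which gives both bounds of the lemma.

\emph{Step 4: construction under (R).}
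Suppose that $A$ has $n-1$ points, with $n_0\le n<N$, and that all the data equal $\mu$. The model then returns $\mu-\varepsilon_{l(n)}\sum\psi_Q$, where the sum is over the cubes of level $l(n)$ that miss $A$. For any other data, it returns an interpolant in $\frac12\F$ if there is one, and zero otherwise. By \eqref{eq:bumps}, this model is regular for every $s\in\frac12\F$, since the error lies in $\F$ and vanishes on $A$.

Run the algorithm up to time $N$ with the observations $\mu$. All the sub-models at step $n$ equal $\mu$ outside $U$. They all equal $\mu-\varepsilon_{l(n)}$ at the center of a cube of level $l(n)$ that misses $X_n$. Thus \eqref{eq:lure} holds. The objective $s=\mu-f_*\in\frac12\F$ produces the same observations.

\emph{Step 5: construction under (K).}
We define the run and the features of the kernel together. Let $\mathcal M_n$ be the family of maximal cubes among those of $\mathcal D$ that miss $X_n$. Put
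\[
G_n=\sum_{Q\in\mathcal M_n}\varepsilon_Q\psi_Q .
\]
Then $G_n$ vanishes on $X_n$, and $\mathcal M_{n_0}=\{U\}$. Set $f_0=\mu-G_{n_0}$ and $\theta_0=1$.

Call an index $j>n_0$ \emph{active} if $x_j$ lies in a cube $Q_j\in\mathcal M_{j-1}$. In that case $\mathcal M_j$ is obtained by replacing $Q_j$ with some of its subcubes, and we set
\[
\theta_j=\beta_{Q_j}/\mu,\qquad f_j=(G_{j-1}-G_j)/\theta_j .
\]
The function $f_j$ vanishes outside $Q_j$, hence on $X_{j-1}$, and $f_j(x_j)>0$. If $j>n_0$ is not active, then $\mathcal M_j=\mathcal M_{j-1}$. For initial and inactive indices we put $Q_j=\emptyset$ and create no feature. All sums over features below run over $0$ and the active indices. By telescoping,
\[
\sum_{j\le n}\theta_jf_j=\mu-G_n .
\]
At step $n$, define $\hat s_{n,-i}=\sum_{j\le n}\xi_jf_j$, where $\xi$ has least Euclidean norm among the vectors for which this function equals $\mu$ on $X_{n,-i}$. The vector $\theta$ is feasible. Choose $x_{n+1}$ by maximizing the resulting criterion, with $y_n^\star=\mu$, and continue up to time $N$.

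\emph{(a) We have $\hat s_{n,-i}=\mu-G_n$ outside $Q_i$.}
The design $X_{n,-i}$ contains an initial point. Only $f_0$ is nonzero there, so $\xi_0=1$. We show by induction on the active $j\le n$ that $\xi_j=\theta_j$ whenever $Q_j\not\subset Q_i$.

Such a $j$ differs from $i$, so the constraint at $x_j$ is imposed. Besides $f_0$ and $f_j$, it involves only features $f_{j'}$ with $j'<j$ and $x_j\in Q_{j'}$. The dyadic cubes $Q_j$ and $Q_{j'}$ then meet, and $x_{j'}\in Q_{j'}\setminus Q_j$. Hence $Q_j\subset Q_{j'}$, so $Q_{j'}\not\subset Q_i$ and $\xi_{j'}=\theta_{j'}$ by induction. Since $\theta$ satisfies the same constraint and $f_j(x_j)\neq0$, we get $\xi_j=\theta_j$. The remaining features vanish outside $Q_i$, which proves (a).

\emph{(b) Property \eqref{eq:lure} holds.}
By (a), all the sub-models equal $\mu$ outside $U$. Take a cube of $\mathcal M_n$ of level at most $l(n)$, and let $z$ be its center. Then $G_n(z)\ge2t\delta_n$. The nonempty cubes $Q_i$ are distinct, so at most one per level contains $z$. Since $x_i\in Q_i$ for these cubes, \eqref{eq:small} gives
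\[
\sum_{i\le n:\,z\in Q_i}w_{i,n}(z)\le\frac1{\phi(c_0)}\sum_{l\ge0}\frac{p\ell_l^2}{\rho^2}\le\frac12 .
\]
By (a), the other sub-models predict $\mu-G_n(z)$ at $z$. Hence $EEI_n(z)\ge t\delta_n$.

\emph{(c) The sub-models come from one kernel.}
Step 3 now provides $f_*$, which we add to the features with $\theta_*=-1$. Summing over all features, define
\[
K(x,x')=4\sum_jf_j(x)f_j(x'),\qquad s=\sum_j\theta_jf_j .
\]
A cube enters the family $\mathcal M_n$ at most once and leaves it at most once. So each $\psi_Q$ occurs in at most two features. By the definition of $\beta_l$ and the bound $\beta_0\le\mu$, its coefficient in each is at most $\mu\,\ell(Q)^\nu$ in absolute value. Hence, whenever $\sup_j|\xi_j|\le1$, the series $\sum_j\xi_jf_j$ converges absolutely and has the form \eqref{eq:bumps}.

The space $\HH$ consists of the functions $\sum_j\xi_jf_j$ with $\xi\in\ell^2$. The norm of such a function is the least value of $\frac12\|\xi\|_{\ell^2}$ over its representations. The unit ball of $\HH$ therefore lies in $\F$. By Step 2, $\|\theta\|_{\ell^2}^2\le3$, so $\|s\|\le1$ and (K) holds.

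The telescoping identity shows that $s=\mu$ on $X_N$ and $s=\mu-f_*$ on $U'$. Finally, $f_*$ and the features $f_j$ with $j>n$ vanish on $X_n$. They get zero coefficients in every interpolant of least norm at step $n$. The functions $\hat s_{n,-i}$ used above are thus the simple kriging sub-models for $K$ and $s$.

In both constructions the sub-models are continuous, so the run can be continued beyond a finite $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Apply Lemma \ref{lem:trap} with $N=\infty$. Since $s$ is continuous and $\inf_n r_n>0$, no minimizer is adherent to the run.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:rates}]
Apply Lemma \ref{lem:trap} with $N=n$. If $a<\tau$, then $T\le Cn^{\tau-a}$, so $H_n\ge cn^{-\alpha}$ and $R_n\ge cn^{-\nu\alpha}$. If $a=\tau$ and $q=2$, then $T\le C\sqrt{\log n}$, which gives the logarithmic bounds.

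It remains to show that $R_n\ge cn^{-a-1/p}$. Let $s(x)=\lambda(1+x^{(1)}+\dots+x^{(p)})$, with $\lambda>0$ so small that $s\in\F$. Simple kriging with the kernel $s(x)s(x')$ returns $s$ from every nonempty design, so both (R) and (K) hold.

Put $u=c_2n^{-a-1/p}$. Start from $x_1=(u,0,\dots,0)$ and from other initial points whose first coordinate exceeds $u$. Suppose that $n_0\le m<n$ and $y_m^\star=s(x_1)$. Every $x$ with $s(x)<s(x_1)$ satisfies $|x-x_1|\le2u$. If $c_2$ is small enough, independently of $n$, then
\[
\kappa_m(x)\le\lambda u+2\delta_mu<c_p\delta_mn^{-1/p}\le\delta_mh_m\le\max\kappa_m .
\]
Such a point is not selected, so $y_{m+1}^\star=s(x_1)$. By induction, $r_n=\lambda u$.
\end{proof}

\end{document}
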